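\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}

\title{Greek weights without smoothness of the volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The construction of Greek weights, and the analysis of kernel estimators of the Greeks, usually require a smooth volatility. We remove this requirement for multi-asset local and local-stochastic volatility models with any number $n$ of correlated assets. The coefficients are bounded, uniformly elliptic and merely measurable in time and space. For almost every maturity, the law of the assets depends analytically on the coefficients in total variation, and the optimal Greek weight exists with variance at most of order $n$, as in the Black--Scholes model. Exceptional maturities do occur, but prices of basket digitals and discretely monitored barrier options are analytic at all dates. A randomization of the parameter then estimates the Greek with mean square error of order $(\ln N)^2/N$, which is optimal for $N$ independent simulations. For general time-homogeneous diffusions, we show that ellipticity alone controls these Greeks in dimension two, and fails to do so from dimension three on.
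\end{abstract}

\section{Introduction}

Our starting point is the work of Elie \cite{E} and of Elie, Fermanian and Touzi \cite{EFT}, whose notation we keep. Given a random variable $Z(\lambda)$ and a bounded payoff $\phi$, the quantities of interest are the price and its sensitivity, or Greek,
\[
V^\phi(\lambda):=\E[\phi(Z(\lambda))],\qquad \beta^0:=\partial_\lambda V^\phi(0).
\]
We think of $Z(\lambda)$ as the terminal value of a diffusion, and of $\lambda$ as the size of a perturbation of its volatilities, correlations or drift.

Each classical method for computing $\beta^0$ relies on some regularity. Finite differences need a smooth price; see \cite{LLZ} for their minimax theory. The pathwise method \cite{BG} differentiates the dynamics, as does its recent extension to discontinuous payoffs \cite{La}. The third method looks for a weight $\pi$ such that $\beta^0=\E[\phi(Z(0))\pi]$ for all $\phi$. The best weight is the score of $Z(\lambda)$, and Malliavin calculus produces other weights from the derivatives of the coefficients \cite{F}. The estimators of \cite{E,EFT} randomize $\lambda$ and never compute such derivatives, but their analysis still uses them. For kernels of order $q$ in space, \cite[Section 3.3]{E} asks for uniform ellipticity and for coefficients of class $C^{q+2}$ in space.

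Calibrated volatility surfaces are not smooth, and some are discontinuous by construction \cite{LS}. This raises a question which comes before the choice of a method: \emph{do the Greek and its optimal weight exist under ellipticity alone, and can they be bounded independently of the roughness of the volatility?} The closest results we know all keep some regularity. In \cite{BDMP} the irregular coefficient is the drift. Konakov, Kozhina and Menozzi \cite{KKM} obtain Lipschitz dependence of the density for H\"older volatilities perturbed in H\"older norm. The total variation bounds of \cite{BRS} involve derivatives of the diffusion matrices. Complex perturbations of measurable coefficients are understood for operators in divergence form \cite{Au}, but pricing operators are not of that form. In dimension three, a diffusion with measurable coefficients need not even be unique in law \cite{N,S}.

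We answer the question positively, in every dimension, for the usual multi-asset models, in which the volatility of each asset depends on time, on its own level and on common factors. We obtain analytic dependence of the law, a square integrable score and a nearly parametric rate of estimation. When volatilities may depend on all the coordinates, the answer for time-homogeneous diffusions is positive in dimension two and negative in dimension three.

The main proof has three steps. Given the common noise, the assets are independent and their conditional densities solve one-dimensional stochastic PDEs, as in \cite{KX}. These equations remain solvable for complex $\lambda$. However, the energy estimate only gives second moments, whereas the joint density is the expectation of a product of $n$ conditional densities. The second step closes this gap: for real $\lambda$ each factor has mass exactly one, so that the two-constants theorem, applied path by path, yields $n$-th moments near the real axis. Finally, analyticity and positivity together bound the Fisher information. This last step is a form of Glaeser's inequality \cite{G}; see \cite{BCG} for related bounds. It needs no lower bound on the density.

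Section 2 describes the model and the estimator. The results are stated in Section 3, and all proofs are collected in Section 4.

\section{Framework and construction of the estimator}

We write $D_\rho:=\{\lambda\in\mathbb C:|\lambda|<\rho\}$ and $I_\rho:=(-\rho,\rho)$. A function on $I_\rho$ with values in a Banach space is called \emph{$(\rho,M)$-analytic} if it has a holomorphic extension to $D_\rho$ of norm at most $M$. After scaling and translation, time runs over $[0,1]$ and all diffusions start from $0$.

\subsection{The price dynamics}

Let $W$ and $B$ be independent Brownian motions in $\R^n$ and $\R^m$. We consider
\begin{equation}\label{M}
dX^i_t=b_i(\lambda,t,X^i_t)\,dt+\sigma_i(\lambda,t,X^i_t)\,dW^i_t+\gamma_i(\lambda,t,X^i_t)\cdot dB_t,\qquad 1\le i\le n.
\end{equation}
The coefficients may also depend on the past $B_{\cdot\wedge t}$ of the common noise, which we omit from the notation.

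\medskip
\noindent\textbf{Assumption E.} \emph{The functions $b_i,\sigma_i,\gamma_i$ are Borel, holomorphic in $\lambda\in D_1$, and bounded in norm by some $\kappa\ge1$. For $\lambda\in I_1$ they are real and $\sigma_i\ge1/\kappa$.}
\medskip

For real $\lambda$, equation \eqref{M} then has a unique weak solution $X^\lambda$, see Lemma \ref{factor}. Unless otherwise stated, $C$ denotes a constant which depends only on $\kappa$.

\begin{Remark}
Consider log-prices $dX^i=-\frac12v_i^2dt+v_i\,d\widetilde W^i$, where $v_i=v_i(t,X^i_t)$ and $\widetilde W$ has correlation matrix $\Gamma\ge\eta I$ with $\eta>0$. Writing $\widetilde W=\sqrt\eta\,W+(\Gamma-\eta I)^{1/2}B$ gives \eqref{M}. The Vega corresponds to the perturbation $v_i+\lambda u_i$. Up to a rescaling of $\lambda$, Assumption E then only says that $v_i$, $1/v_i$ and $u_i$ are bounded and measurable. Stochastic volatility factors driven by $B$ are allowed within the same bounds.
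\end{Remark}

\subsection{The optimal Greek weight}

A \emph{Greek weight} is an integrable random variable $\pi$ such that $\beta^0=\E[\phi(Z(0))\pi]$ for every bounded Borel $\phi$. If one exists, then $s:=\E[\pi\,|\,Z(0)]$ is again a weight and does not depend on $\pi$. By Jensen's inequality it minimizes the variance of $\phi(Z(0))\pi$ for every $\phi$. When $Z(\lambda)$ has a density $f(\lambda,\cdot)$ which is differentiable in $L^1$, this optimal weight is the score $(\partial_\lambda f/f)(0,Z(0))$.

\subsection{A discrete randomization of the parameter}

As in \cite{E,EFT}, we assume that $Z(\lambda)$ can be simulated and we draw $\lambda$ at random. We keep the bandwidth $h$ fixed and let the order $p$ of the kernel grow. Set
\[
\theta_j:=\frac{(2j-1)\pi}{2p},\qquad \ell_j:=\frac1{4p^2\sin^2(\theta_j/2)},\qquad 1\le j\le 2p.
\]
The interpolation formula of M.~Riesz \cite[Section X.3]{Z} states that $\sum_j\ell_j=1$ and that every trigonometric polynomial $S$ of degree at most $p$ satisfies
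\begin{equation}\label{riesz}
S'(0)=p\sum_j(-1)^{j+1}\ell_j\,S(\theta_j).
\end{equation}
Let $(J_k,Z_k)_{k\le N}$ be independent pairs, where $J_k$ has law $\ell$ and, given $J_k$, the variable $Z_k$ has the law of $Z(h\sin\theta_{J_k})$. Our estimator is
\begin{equation}\label{est}
\hat\beta_N:=\frac p{Nh}\sum_{k=1}^N(-1)^{J_k+1}\phi(Z_k),\qquad p:=\lceil\log_2N\rceil,\quad N\ge2.
\end{equation}

\section{Main results}

\subsection{Existence and variance of the optimal weight}

\begin{Theorem}\label{main}
Let Assumption E hold. There are constants $r,C>0$, depending only on $\kappa$, and a function $A:(0,1]\to[1,\infty]$ with $\int_0^1A(T)\,dT\le C$, such that the following holds for $Z(\lambda)=X^\lambda_T$ whenever $A(T)<\infty$.

\emph{(i)} For $\lambda\in I_{r/n}$, the variable $Z(\lambda)$ has a density, and $\lambda\mapsto f(\lambda,\cdot)$ is $(r/n,A(T)^{1/2})$-analytic in $L^1(\R^n)$.

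\emph{(ii)} The optimal Greek weight exists, and
\[
\E[s^2]\le C\,n\,\big(1+\ln A(T)\big)^2 .
\]
\end{Theorem}

The order $n$ is sharp: for $\sigma_i=1+\lambda/2$ and $b_i=0$, $\gamma_i=0$, we have $\E[s^2]=n/2$. The proof also bounds model risk in the Hellinger distance $d_H(f,g):=\|\sqrt f-\sqrt g\|_2$.

\begin{Corollary}\label{hell}
Let $X$ and $\widetilde X$ solve \eqref{M} for two sets of coefficients which do not depend on $\lambda$, satisfy Assumption E, and differ by at most $\Delta$ in the supremum norm. Then
\[
\int_0^1d_H^2\big(\mathrm{Law}(X_T),\mathrm{Law}(\widetilde X_T)\big)\,dT\le C\,n\,\Delta^2 .
\]
\end{Corollary}

\subsection{Fixed maturities and path-dependent payoffs}

The null set of maturities in Theorem \ref{main} cannot be removed. This is related to the singular transition laws of Fabes and Kenig \cite{FK}.

\begin{Proposition}\label{exc}
There is a model satisfying Assumption E, with $n=1$, for which $X_1^\lambda$ has no Greek weight.
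\end{Proposition}

Exceptional maturities disappear if the volatility is piecewise constant in time. They also do not affect the usual payoffs. To state this, fix any dates $0<t_1<\dots<t_k\le1$, let $Z(\lambda)=(X^\lambda_{t_1},\dots,X^\lambda_{t_k})$, and let $G$ be an independent standard Gaussian vector in $\R^{nk}$.

\medskip
\noindent\textbf{Assumption P.} \emph{The payoff $\phi$ is bounded and, for some $L>0$ and $\alpha\in(0,1]$,}
\[
\E|\phi(Z(\lambda)+\delta G)-\phi(Z(\lambda))|\le L\delta^\alpha\qquad\text{for all }\delta\in(0,1],\ \lambda\in I_1 .
\]

\begin{Theorem}\label{fixed}
Let Assumption E hold.

\emph{(i)} Suppose that the coefficients depend only on $(\lambda,x)$ for $t\in(T-\tau,T)$, where $0<\tau\le T$. Then $X^\lambda_T$ has a density which is $(\rho,M)$-analytic in $L^1(\R^n)$, and its optimal weight exists with $\E[s^2]\le M$. Here $\rho$ and $M$ depend only on $\kappa,n,\tau$.

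\emph{(ii)} Under Assumption P, the price $V^\phi$ is $(\rho,M)$-analytic, where $\rho$ and $M$ depend only on $\kappa,n,k,\alpha,L,\|\phi\|_\infty$.

\emph{(iii)} Assumption P holds for all finite sums of products of bounded H\"older functions and of indicators $\1_{\{g(X_{t_l})>0\}}$, where $g\in C^2(\R^n)$ has bounded first and second derivatives and $\inf|\nabla g|>0$. The constants depend on the coefficients only through $\kappa$.
\end{Theorem}

In log-price coordinates, one may take $g(x)=x_i-c$, or $g(x)=\ln\sum_ic_ie^{x_i}-c$ with $c_i>0$. Part (iii) therefore covers basket and worst-of digitals, basket and Asian puts, and their versions with discretely monitored barriers or autocall features.

\subsection{Asymptotic precision of the estimator}

\begin{Theorem}\label{rate}
\emph{(i)} If $|\phi|\le1$ and $V^\phi$ is $(2h,M)$-analytic, then
\[
\E|\hat\beta_N-\beta^0|^2\le\frac{\lceil\log_2N\rceil^2}{h^2N}\Big(1+\frac{M^2}N\Big).
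\]
In particular, in the setting of Theorem \ref{main} with $h=r/(2n)$, the mean square error is at most $Cn^2(\ln N)^2N^{-1}(1+A(T)/N)$ for every Borel payoff with $|\phi|\le1$.

\emph{(ii)} Let $n=1$, $Z(\lambda)=X^\lambda_1$ and $\phi=\1_{(0,\infty)}$. Consider any estimator whose only access to the model is $N$ simulations of $Z$, with independent noises, at sequentially chosen points of $I_1$. For some model satisfying Assumption E, with coefficients depending only on $\lambda$, its mean square error is at least $c(\ln N)^2/N$, where $c>0$ is universal.
\end{Theorem}

Roughness of the volatility thus has no effect on the minimax rate. For comparison, the best mean square error announced in \cite{E}, for smooth coefficients and kernels of orders $p$ and $q$, is of order $N^{-(p\wedge q)/((p\wedge q)+1)}$. Logarithmic rates are familiar for analytic regression functions. The new point is that these prices are analytic.

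\subsection{Dependence with respect to general dynamics}

We now let each coefficient depend on all the coordinates. Let $Z(\lambda)$ be the value at time $T$ of a diffusion in $\R^n$ with generator
\[
L_\lambda=\tfrac12\mathrm{tr}\big(a(\lambda,x)D^2\big)+b(\lambda,x)\cdot\nabla .
\]

\noindent\textbf{Assumption G.} \emph{The functions $a,b$ are Borel, holomorphic in $\lambda\in D_1$ and bounded by $\kappa$, in operator norm for $a$. For $\lambda\in I_1$ they are real, and $a$ is symmetric with $a\ge\kappa^{-1}I$.}

\begin{Theorem}\label{dim}
\emph{(i)} Let $n=2$ and let Assumption G hold. For every $T\in(0,1]$, the variable $Z(\lambda)$ has a density which is $(\rho,M)$-analytic in $L^1(\R^2)$, and its optimal weight exists with $\E[s^2]\le M$. Here $\rho$ and $M$ depend only on $\kappa,T$.

\emph{(ii)} Let $n\ge3$, $T=1$ and $\phi(x)=\cos x_2-\cos x_3$. Then $\beta^0$ is unbounded over the models which satisfy Assumption G with $\kappa=5$, even when $b=0$ and $a$ is diagonal, affine in $\lambda$ and smooth in $x$.
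\end{Theorem}

So the structure of \eqref{M} matters. If each $\sigma_i$ may depend on the other assets, the bounds of Theorem \ref{fixed} fail, already for three assets driven by independent Brownian motions. Part (ii) uses iterated homogenization, following the idea behind the nonuniqueness examples of Nadirashvili \cite{N} and Safonov \cite{S}. A related failure of $W^{1,1}$ estimates was recently found by Le, Sun and Tran \cite{LST}.

\subsection{Remarks and limitations}

The proof of Theorem \ref{main} gives an explicit weight which obeys the bound in (ii). If $f_i^\lambda$ is the conditional density of $X^{\lambda,i}_T$ given $B$, this weight is
\begin{equation}\label{weight}
\pi=\sum_{i=1}^n\partial_\lambda\ln f_i^\lambda\big|_{\lambda=0}\,(X^{0,i}_T).
\end{equation}
It involves $n$ equations in one space variable instead of one equation in $n$ variables.

We do not treat the Delta, because moving the initial point amounts to translating the coefficients, which is not a small perturbation in the supremum norm. As in \cite{E}, time discretization error is not counted in $N$. Finally, Theorem \ref{rate}(ii) says nothing about estimators which use the coefficients, or which couple the noises of different simulations.

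\section{Proofs}

\subsection{Preliminaries}

We start with three facts on holomorphic maps with values in a Banach space. The first is the classical two-constants theorem.

\begin{Lemma}\label{two}
If $u$ is $(R,M)$-analytic and $\|u\|\le M_0$ on $I_R$, with $0<M_0\le M$, then $\|u(\lambda)\|\le M_0(M/M_0)^{2|\mathrm{Im}\,\lambda|/R}$ on $D_{R/2}$.
\end{Lemma}

\begin{proof}
The function $\ln\|u\|$ is subharmonic. In the upper half of the unit disc, the harmonic measure of the arc seen from $z$ is $\frac2\pi\arctan\frac{2\,\mathrm{Im}\,z}{1-|z|^2}$. This is at most $2\,\mathrm{Im}\,z$ when $|z|\le1/2$. Apply the maximum principle in each half disc.
\end{proof}

The second balances an approximation error against a growing norm, in the spirit of \cite{BC}.

\begin{Lemma}\label{bal}
Let $\alpha,\beta>0$. Suppose that, for all $j\ge0$, the map $u_j$ is $(R,M2^{\beta j})$-analytic and $\|u_j-u\|\le M2^{-\alpha j}$ on $I_R$. Then $u$ is $(\rho,C_{\alpha,\beta}M)$-analytic, with $\rho=\alpha R/(4\alpha+4\beta)$.
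\end{Lemma}

\begin{proof}
Lemma \ref{two} gives $\|u_{j+1}-u_j\|\le2^{1+\beta}M2^{-\alpha j/2}$ on $D_\rho$. Hence $u_j$ converges uniformly on $D_\rho$.
\end{proof}

The third turns analyticity into a bound on the score.

\begin{Lemma}\label{score}
Let $g$ be $(\rho,M)$-analytic in $L^1$, and let $g(\lambda)$ be a probability density for $\lambda\in I_\rho$. Set $h:=\rho/(4+4\ln M)$. Then $g'(0)=0$ almost everywhere on $\{g(0)=0\}$, and
\[
\int\frac{g'(0)^2}{g(0)}\le\frac{12}{h^2},\qquad d_H^2(g(\lambda),g(0))\le\frac{27\lambda^2}{h^2}\quad\text{for }\lambda\in I_\rho .
\]
In particular, the score $g'(0)/g(0)$ defines a square integrable Greek weight.
\end{Lemma}

\begin{proof}
By Lemma \ref{two} with $M_0=1$, we have $\|g\|_1\le e$ on $D_{2h}$. Thus $g(hu)=\sum_kg_ku^k$, where the $g_k$ are real and $\|g_k\|_1\le e2^{-k}$. The function $F:=g_0+\sum_{k\ge2}|g_k|$ has integral at most $3$. Outside one null set we have, for all rational and hence all real $u\in[-1,1]$,
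\[
g(hu)\ge0,\qquad|g(hu)-g_0-ug_1|\le u^2F .
\]
Therefore $|g_1|\le g_0/u+uF$ for $0<u\le1$. Choosing $u=\sqrt{g_0/F}$, or letting $u\to0$ where $g_0=0$, we get $|g_1|\le2\sqrt{g_0F}$. This proves the claims on $g'(0)=g_1/h$.

With $\eps:=|u|\sqrt F$, we also obtain $|g(hu)-g_0|\le2\eps\sqrt{g_0}+\eps^2$. This forces $|\sqrt{g(hu)}-\sqrt{g_0}|\le3\eps$, which proves the last bound for $|\lambda|\le h$. For $|\lambda|>h$, use $d_H^2\le2$.
\end{proof}

We shall also use the estimate of Krylov and Safonov \cite{KS}. Let $P_t$ be the semigroup of a time-homogeneous uniformly elliptic diffusion whose coefficients are smooth and bounded with all their derivatives. Then
\begin{equation}\label{KS}
\|P_{t+u}\phi-P_t\phi\|_\infty\le C_0(u/t)^{\alpha_0}\|\phi\|_\infty,\qquad 0<t\le1,\quad u>0,
\end{equation}
where $C_0$ and $\alpha_0>0$ depend only on the dimension, the ellipticity constant and the supremum of the coefficients.

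\subsection{A conditional factorization}

We first consider one asset and drop the index $i$. With $a:=\sigma^2+\sum_l\gamma_l^2$, its conditional density should solve
\begin{equation}\label{spde}
df=\big[\tfrac12(af)''-(bf)'\big]dt-(\gamma f)'\cdot dB .
\end{equation}
We work in the Gelfand triple $L^2\subset H^{-1}\subset H^{-2}$ over $\R$, where $\|g\|_{-1}:=\|(1-\partial^2)^{-1/2}g\|_2$. Finite measures belong to $H^{-1}$, and no derivative of the coefficients will be needed. In order to control $L^1$ norms, let $w(x):=\cosh(\eps x)$ with $\eps:=1/(6\kappa^4)$, and $\partial_wg:=g'-(w'/w)g$. Then $q=wf$ should solve
\begin{equation}\label{wspde}
dq=\mathcal A^\lambda q\,dt+\mathcal B^\lambda q\cdot dB,\qquad
\mathcal A^\lambda q:=\tfrac12\partial_w^2(aq)-\partial_w(bq),\quad\mathcal B^\lambda q:=-\partial_w(\gamma q).
\end{equation}
For $t_0\in[0,1)$, let $\mathbb S$ be the Banach space of adapted continuous $H^{-1}$-valued processes on $[t_0,1]$ with
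\[
\|q\|_{\mathbb S}^2:=\E\sup_t\|q_t\|_{-1}^2+\E\int_{t_0}^1\|q_t\|_2^2\,dt<\infty .
\]
The filtration may be any one for which $B$ is a Brownian motion.

\begin{Lemma}\label{solve}
There is $R=R(\kappa)\in(0,1)$ with the following property. For $\lambda\in I_1\cup D_R$ and every adapted initial value $q_{t_0}\in L^2(\Omega;H^{-1})$, equation \eqref{wspde} has a unique solution $q_t=U^\lambda_{t_0,t}q_{t_0}$ in $\mathbb S$. The solution operator has norm at most $C$ and is holomorphic on $D_R$. For real $\lambda$, uniqueness also holds for \eqref{spde} among adapted solutions in $L^2(\Omega\times[t_0,1]\times\R)$.
\end{Lemma}

\begin{proof}
The operators $\mathcal A^\lambda:L^2\to H^{-2}$ and $\mathcal B^\lambda:L^2\to(H^{-1})^m$ have norm at most $C$. Moreover, $\mathcal A^\lambda q+\frac12(1-\partial^2)(aq)$ is bounded from $L^2$ to $H^{-1}$, and $\|\mathcal B^\lambda q\|_{-1}\le(1+\eps)\|\gamma q\|_2$. For real $\lambda$,
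\[
a-(1+\eps)^2|\gamma|^2\ge\kappa^{-2}-3\eps\kappa^2=\tfrac12\kappa^{-2}.
\]
In the duality of the triple, this gives
\[
2\langle\mathcal A^\lambda q,q\rangle+\|\mathcal B^\lambda q\|_{-1}^2
\le-\tfrac12\kappa^{-2}\|q\|_2^2+C\|q\|_2\|q\|_{-1}
\le-\tfrac14\kappa^{-2}\|q\|_2^2+C\|q\|_{-1}^2 .
\]
The same holds with $w=1$. Under such boundedness and coercivity, the variational theorem of Pardoux and Krylov--Rozovskii \cite{KR} states the following. For square integrable adapted free terms, with values in $H^{-2}$ for the drift and in $(H^{-1})^m$ for the noise, the equation has a unique adapted solution in $L^2(\Omega\times[t_0,1]\times\R)$. It belongs to $\mathbb S$, with norm at most $C$ times that of the data. This settles the case of real $\lambda$.

For complex $\lambda$, let $\mathcal K_\lambda q$ solve the equation with parameter $0$, zero initial value, and free terms $(\mathcal A^\lambda-\mathcal A^0)q$ and $(\mathcal B^\lambda-\mathcal B^0)q$. By Cauchy's estimates, the coefficients are holomorphic in the supremum norm. Hence $\mathcal K_\lambda$ is a holomorphic family of operators on $\mathbb S$, of norm at most $C|\lambda|$. Equation \eqref{wspde} reads $q=U^0q_{t_0}+\mathcal K_\lambda q$, and the Neumann series solves it for small $|\lambda|$.
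\end{proof}

We next identify the conditional laws. No novelty is claimed for the well-posedness part of the following lemma; see \cite{K04} for weak uniqueness results with discontinuous coefficients. We write $U^{\lambda,i}$ for the solution operator of asset $i$, and $e_\xi$ for multiplication by $e^{\ii\xi x}$.

\begin{Lemma}\label{factor}
For $\lambda\in I_1$, equation \eqref{M} has a weak solution, and the law of $(X,B)$ is unique. It is the limit of the laws obtained by mollifying the coefficients in $x$. Given $B$, the processes $X^1,\dots,X^n$ are independent, $X^i_t$ has law $w^{-1}U^{\lambda,i}_{0,t}\delta_0$, and $(X^i_{t_1},\dots,X^i_{t_k})$ has characteristic function
\begin{equation}\label{chi}
\chi_i(\lambda,\xi):=\big\langle e_{\xi_k}U^{\lambda,i}_{t_{k-1},t_k}\cdots e_{\xi_1}U^{\lambda,i}_{0,t_1}\delta_0,\;1/w\big\rangle_{H^{-1},H^1}.
\end{equation}
\end{Lemma}

\begin{proof}
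Take any weak solution, on a filtration $\mathbb F$. We determine the law of $(B,X^1,\dots,X^i)$ by induction on $i$. Let $\mathbb G$ be the augmented filtration of $(B,X^1,\dots,X^{i-1})$.

1. By the induction hypothesis, the martingale problem of this process has a unique solution. The theorem of Jacod and Yor \cite[Theorem III.4.29]{JS} then represents every square integrable $\mathbb G$-martingale as a constant plus an integral against the martingale part of the process. Since $\sigma_j\ge1/\kappa$, this is an integral against $(B,W^1,\dots,W^{i-1})$. In particular, such a martingale is an $\mathbb F$-martingale orthogonal to $W^i$.

Let $\eta$ be bounded and $\mathcal F_{t_0}$-measurable, and let $\mu_t(\psi):=\E[\eta\psi(X^i_t)|\mathcal G_t]$ for $t\ge t_0$, in its optional version. For $\psi\in C_b^2$,
\begin{equation}\label{filter}
\mu_t(\psi)=\mu_{t_0}(\psi)+\int_{t_0}^t\mu_u(\tfrac12a\psi''+b\psi')\,du+\int_{t_0}^t\mu_u(\gamma\psi')\cdot dB_u .
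\end{equation}
Indeed, the representation property and It\^o's product rule show that both sides have the same scalar product with every element of $L^2(\mathcal G_t)$.

2. We claim that $\mu$ has a square integrable density. It is enough to treat the conditional law $\nu_t$ of $X_t^i$, since $|\mu_t|\le\|\eta\|_\infty\nu_t$. Let $\Psi$ be a Schwartz function. Use \eqref{filter} to apply It\^o's formula to $|\nu_t(e^{\ii\xi\cdot})|^2$, and integrate against $\hat\Psi(\xi)$. This yields
\begin{multline*}
\E\iint\Psi(x-y)\,\nu_1(dx)\nu_1(dy)-\Psi(0)\\
=\E\int_0^1\!\!\iint\Big[\tfrac12\Sigma(x,y)\Psi''(x-y)+(b(x)-b(y))\Psi'(x-y)\Big]\nu_t(dx)\nu_t(dy)\,dt,
\end{multline*}
where $\Sigma(x,y):=\sigma(x)^2+\sigma(y)^2+|\gamma(x)-\gamma(y)|^2\in[2\kappa^{-2},6\kappa^2]$. Let $g_\delta$ be the centered Gaussian density of variance $\delta$, and take $\Psi=-\frac12e^{-|\cdot|}*g_\delta$. Then $\Psi''=g_\delta+\Psi$ and $|\Psi|,|\Psi'|\le1/2$. We deduce that $\E\int_0^1\|\nu_t*g_{\delta/2}\|_2^2\,dt\le C$, and the claim follows as $\delta\to0$.

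3. Thus $\mu$ is a square integrable solution of \eqref{spde}. Since $X^i_{t_0}$ has exponential moments, $w\mu_{t_0}\in L^2(\Omega;H^{-1})$, and $w^{-1}U^{\lambda,i}_{t_0,t}(w\mu_{t_0})$ is another such solution. They coincide for almost every $t$ by Lemma \ref{solve}, and then for every $t$ by the equation.

Apply this successively on the intervals $[t_{l-1},t_l]$, starting from time $0$, with $\eta=\exp(\ii\sum_{l'<l}\xi_{l'}X^i_{t_{l'}})$. We find that \eqref{chi} is the characteristic function given $\mathcal G_{t_k}$. It is also the one given $\mathcal G_1$, because $\mathbb G$-martingales are $\mathbb F$-martingales. By uniqueness, \eqref{chi} can be computed in the filtration of $B$, so it is a fixed functional of $B$. The law of $X^i$ given $(B,X^1,\dots,X^{i-1})$ is therefore determined and depends only on $B$. This completes the induction.

4. It remains to prove existence. Mollification in $x$ preserves Assumption E and gives strong solutions, whose joint laws with $(W,B)$ are tight. By Step 3, each of them satisfies
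\[
\E\int_0^1|g(t,B_{\cdot\wedge t},X^i_t)|\,dt\le C\Big(\E\int_0^1\!\!\int g(t,B_{\cdot\wedge t},x)^2\,w(x)^{-2}\,dx\,dt\Big)^{1/2}.
\]
Every limit point satisfies the same inequality, first for bounded continuous $g$ and then for Borel $g$. In the norm on the right, the mollified coefficients converge to the original ones, and these are limits of uniformly bounded continuous functions. We may therefore replace all coefficients by continuous ones, with a uniformly small error, and pass to the limit in the martingale problem, as in \cite[Theorem 2.6.1]{K80}.
\end{proof}

\subsection{Existence of the optimal weight}

\begin{proof}[Proof of Theorem \ref{main}]
1. Let $r:=R/4$, and expand $f^\lambda_i(t):=w^{-1}U^{\lambda,i}_{0,t}\delta_0=\sum_j\lambda^jf_{i,j}(t)$. By Lemma \ref{solve} and Cauchy's estimates, $\|wf_{i,j}\|_{\mathbb S}\le CR^{-j}$. Define
\[
M_i(t):=1+\sum_{j\ge0}(2r)^j\|f_{i,j}(t)\|_1,\qquad A(t):=\frac1n\sum_{i=1}^n\E[M_i(t)^2],
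\]
where the $L^1$ norm of a distribution outside $L^1$ is infinite. Since $\|g\|_1\le C\|wg\|_2$, Minkowski's inequality gives $\int_0^1A\le C$.

2. Fix $T$ with $A(T)<\infty$, and omit it from the notation. For almost every path of $B$, the series defines a holomorphic map $\lambda\mapsto f_i^\lambda$ from $D_{2r}$ to $L^1(\R)$, bounded by $M_i$. For each real $\lambda$, Lemma \ref{factor} shows that it is almost surely the conditional density of $X^{\lambda,i}_T$. Hence, almost surely, it is a probability density at all rational points of $I_{2r}$, and by continuity on all of $I_{2r}$.

We now apply Lemma \ref{two} for each fixed path, with $M_0=1$. It gives $\|f_i^\lambda\|_1\le M_i^{|\mathrm{Im}\,\lambda|/r}$ on $D_r$. Consequently
\begin{equation}\label{key}
\prod_{i=1}^n\|f^\lambda_i\|_1\le\prod_{i=1}^nM_i^{1/n}\le\frac1n\sum_{i=1}^nM_i\qquad\text{for }\lambda\in D_{r/n}.
\end{equation}
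The right-hand side has expectation at most $A^{1/2}$. So $f(\lambda,z):=\E\prod_if_i^\lambda(z_i)$ defines a holomorphic map from $D_{r/n}$ to $L^1(\R^n)$, of norm at most $A^{1/2}$. For real $\lambda$ it is the density of $X^\lambda_T$, by conditional independence. This proves (i).

3. Apply Lemma \ref{score} to $f_i^\lambda$, again path by path. It shows that $f_{i,1}$ vanishes where $f_{i,0}$ does, and that $\int f_{i,1}^2/f_{i,0}\le C(1+\ln M_i)^2$. By \eqref{key} we may differentiate under the expectation, which gives
\[
\beta^0=\E\int\phi(z)\Big(\sum_i\frac{f_{i,1}}{f_{i,0}}(z_i)\Big)\prod_if_{i,0}(z_i)\,dz=\E[\phi(X^0_T)\pi],
\]
with $\pi$ as in \eqref{weight}. Given $B$, the terms of $\pi$ are independent, and they are centered because $\int f_{i,1}=0$. Therefore
\[
\E[s^2]\le\E[\pi^2]\le C\sum_i\E\big[(1+\ln M_i^2)^2\big]\le Cn(1+\ln A)^2,
\]
by concavity of $x\mapsto(1+\ln x)^2$ on $[1,\infty)$.
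\end{proof}

\begin{proof}[Proof of Corollary \ref{hell}]
Let $c$ and $\tilde c$ be the two sets of coefficients. The family $c+\lambda(\tilde c-c)/(2\kappa\Delta)$ satisfies Assumption E with constant $2\kappa$, and equals $\tilde c$ at $\lambda=2\kappa\Delta$. If this value is at least $2r$, the claim follows from $d_H^2\le2$. Otherwise Lemma \ref{score} gives $d_H^2(f_i^\lambda,f_i^0)\le C\Delta^2(1+\ln M_i)^2\le C\Delta^2M_i^2$. Since $d_H^2$ is subadditive over products and jointly convex, the integrand is at most $Cn\Delta^2A(T)$.
\end{proof}

\subsection{Fixed maturities}

\begin{proof}[Proof of Theorem \ref{fixed}]
Here the constants may depend on all the quantities listed in the statement.

(i) Let $u_j(\lambda)$ be the average of the law of $X_t^\lambda$ over $t\in[T-2^{-j-1}\tau,T]$. By Theorem \ref{main}, it is $(r/n,C2^j)$-analytic in $L^1$. For mollified coefficients, \eqref{KS} and the Markov property after time $T-\tau$ show that each law in this average is within $C2^{-\alpha_0j}$ of that of $X^\lambda_T$ in total variation. This bound is preserved by weak limits, so it holds for the original coefficients by Lemma \ref{factor}. In particular $X_T^\lambda$ has a density. Lemmas \ref{bal} and \ref{score} conclude.

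(ii) The operator $e_\xi$ has norm at most $\sqrt2(1+|\xi|)$ on $H^{-1}$. By \eqref{chi} and Lemma \ref{solve}, the map $\chi_i(\cdot,\xi)$ is therefore $(R,C(1+|\xi|)^k)$-analytic in $L^2(\Omega)$. As in the previous proof, its Taylor series gives a version which is pathwise holomorphic on $D_{2r}$. This version is bounded by $1$ on $I_{2r}$, and on $D_{2r}$ by some $M_i\ge1$ with $\E[M_i]\le C(1+|\xi|)^k$. The argument leading to \eqref{key} shows that the characteristic function of $Z(\lambda)$,
\[
\Phi(\lambda,\xi)=\E\prod_i\chi_i(\lambda,\xi^i),\qquad\xi=(\xi^1,\dots,\xi^n)\in\R^{nk},
\]
is $(r/n,C(1+|\xi|)^k)$-analytic. Its extension is continuous in $\xi$ by Vitali's theorem.

We now smooth the payoff with a kernel in the state variable. Let $\phi_\delta$ be the convolution of $\phi\1_{\{|z|\le1/\delta\}}$ with the density of $\delta G$. Then $|\hat\phi_\delta(\xi)|\le C\delta^{-nk}e^{-\delta^2|\xi|^2/2}$, and so
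\[
V^{\phi_\delta}(\lambda)=(2\pi)^{-nk}\int\hat\phi_\delta(\xi)\Phi(\lambda,\xi)\,d\xi
\]
is $(r/n,C\delta^{-2nk-k})$-analytic. For real $\lambda$, Assumption P and Markov's inequality give $|V^{\phi_\delta}-V^\phi|\le L\delta^\alpha+C\delta$. Apply Lemma \ref{bal} with $\delta=2^{-j}$.

(iii) Assumption P is stable under sums and products, and is clear for bounded H\"older functions. For an indicator, let $Y_t:=g(X_t)$. There are $K>0$ and $\alpha\in(0,1/4]$ such that the drift of $Y$ is bounded by $K$ and $d\langle Y\rangle/dt\in[4\alpha K,K]$. Set
\[
\theta:=t_l+\delta-t,\qquad u(t,y):=\theta^{-\alpha}\exp\big(-y^2/(4K\theta)\big).
\]
By It\^o's formula, the drift of $u(t,Y_t)$ is at most
\[
u\Big(-\frac{Y_t^2}{8K\theta^2}+\frac{|Y_t|}{2\theta}\Big)\le\frac K2\,u .
\]
Hence $\E[u(t_l,Y_{t_l})]\le e^{K/2}t_l^{-\alpha}$, and $\P(|Y_{t_l}|\le\sqrt\delta)\le C\delta^\alpha$. Outside this event, adding $\delta G$ changes the indicator only if $C\delta|G|\ge\sqrt\delta$, which has probability $O(\delta)$.
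\end{proof}

\begin{proof}[Proof of Proposition \ref{exc}]
Take $b=0$, $\gamma=0$ and $\sigma=1+\lambda\psi/2$, where $\psi(t,x):=\cos(2^kx)$ for $4^{-k-1}<1-t\le4^{-k}$, $k\ge0$. Let $\phi_j(x):=\cos(2^jx)$ and $u(t,x):=e^{-4^j(1-t)/2}\phi_j(x)$. It\^o's formula gives
\[
V^{\phi_j}(\lambda)-V^{\phi_j}(0)=\tfrac12\E\int_0^1\big[(\sigma^2-1)u_{xx}\big](t,X^\lambda_t)\,dt .
\]
Since $\E|X^\lambda_t-W_t|^2\le\lambda^2$, the Greek of $\phi_j$ satisfies
\[
-\beta^0_j=\tfrac12\int_0^14^je^{-4^j(1-t)/2}\,\E\big[\psi(t,W_t)\cos(2^jW_t)\big]\,dt\ \ge\ \tfrac14\int_{1/4}^1e^{-v/2}\,dv .
\]
Indeed, the expectation is always nonnegative, and is at least $1/2$ on the interval where $k=j$. If a weight existed, the Riemann--Lebesgue lemma would force $\beta_j^0\to0$.
\end{proof}

\subsection{Mean square error}

\begin{proof}[Proof of Theorem \ref{rate}]
(i) The variance of \eqref{est} is at most $p^2/(h^2N)$. Let $Q$ be the Taylor polynomial of $V^\phi$ of degree $p$, so that $|V^\phi-Q|\le M2^{-p}\le M/N$ on $[-h,h]$. Applying \eqref{riesz} to $S(\theta)=Q(h\sin\theta)$, we see that the bias is at most $pM/(hN)$.

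(ii) Take $\sigma=1$, $\gamma=0$ and $b=\pm N^{-1/2}\sin(\frac12\lambda\ln N)$. Both models satisfy Assumption E with $\kappa=1$, and their Greeks differ by $\ln N/\sqrt{2\pi N}$. At any real $\lambda$, one simulation contributes at most $2/N$ to the Kullback--Leibler divergence. By the chain rule the total divergence is at most $2$, and Le Cam's two-point bound concludes.
\end{proof}

\subsection{Planar diffusions}

\begin{proof}[Proof of Theorem \ref{dim}(i)]
In Steps 1--3 the coefficients are mollified in $x$. We work on $C_0(\R^2)$, where the generator has domain $\{u\in C_0\cap\bigcap_{p<\infty}W^{2,p}_{\rm loc}:L_\lambda u\in C_0\}$.

1. Fix a real $\lambda$ and $t\le1$, and let $\omega(u):=\|(P_u-I)P_t\|$. The identity $P_{2u}-I=2(P_u-I)+(P_u-I)^2$ and \eqref{KS} give
\[
\omega(u)\le\tfrac12\omega(2u)+\tfrac12\|(P_u-I)P_{t/2}\|^2\le\tfrac12\omega(2u)+C(u/t)^{2\alpha_0}.
\]
Iterating up to $u\approx t$ improves the exponent in \eqref{KS} to $\min(2\alpha_0,1)$, provided $2\alpha_0\ne1$. We may take $\alpha_0$ irrational, so finitely many repetitions give the exponent $1$, that is, $\|L_\lambda P_t\|\le C/t$. The semigroup is then analytic \cite[Theorem 2.5.2]{P}. More precisely, for some $\eta=\eta(\kappa)\in(0,\pi/4)$,
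\begin{equation}\label{sector}
\|(z-L_\lambda)^{-1}\|\le C/|z|\qquad\text{on }\ \mathcal S:=\{z:|\arg(z-2)|\le\pi/2+\eta\}.
\end{equation}

2. Fix $z\in\mathcal S$. Write $L=L_0$, $R_z=(z-L)^{-1}$, $\delta=|z|^{-1/2}\le1$, and
\[
[g]:=\sup_y\delta^{-1}\|g\|_{L^2(\{|x-y|<\delta\})}.
\]
For $u$ in the domain of $L$, we have
\begin{equation}\label{plane}
|z|\,\|u\|_\infty\le C[(|z|-L)u],\qquad[D^2u]+\delta^{-1}[\nabla u]\le C\big([Lu]+|z|\,\|u\|_\infty\big).
\end{equation}
By scaling it is enough to check these for $\delta=1$ and real $u$. The second is the interior $W^{2,2}$ estimate of Bernstein and Talenti \cite{T}, which holds in the plane for measurable coefficients.

For the first, let $g=u-Lu$, and suppose without loss of generality that $u(y)=\|u\|_\infty$. On the unit ball around $y$, consider $v:=u-u(y)+c\,u(y)(1-|x-y|^2)$. For small $c=c(\kappa)$, we have $Lv\ge-g$ on $\{v>0\}$, and $v\le0$ on the boundary. Aleksandrov's maximum principle \cite[Theorem 9.1]{GT} gives $c\,u(y)=v(y)\le C[g]$.

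3. Combine \eqref{sector} and \eqref{plane} with the identity $R_z=R_{|z|}+(|z|-z)R_zR_{|z|}$. For $\lambda\in D_1$ we obtain
\[
|z|\,\|R_zg\|_\infty\le C[g],\qquad[(L_\lambda-L)R_zg]\le C|\lambda|\,[g].
\]
These bounds extend to the completion of $C_0$ for $[\,\cdot\,]$. The operator $(L_\lambda-L)R_z$ preserves this space, because the $W^{2,2}$ estimate is local. Hence, on a disc $D_\rho$ with $\rho=\rho(\kappa)$, the series
\[
R^\lambda_z:=R_z\sum_{j\ge0}\big((L_\lambda-L)R_z\big)^j
\]
defines a holomorphic family of operators on $C_0$, of norm at most $C/|z|$. For real $\lambda$, the function $u=R_z^\lambda\phi\in C_0\cap W^{2,2}_{\rm loc}$ solves $(z-L_\lambda)u=\phi$. By elliptic regularity it equals $(z-L_\lambda)^{-1}\phi$. Therefore
\[
V^\phi(\lambda)=\frac1{2\pi\ii}\int_{\partial\mathcal S}e^{zT}R^\lambda_z\phi(0)\,dz
\]
is $(\rho,C_T\|\phi\|_\infty)$-analytic for every $\phi\in C_0$.

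4. In the plane, the martingale problem with measurable coefficients is well posed \cite{K69}, and the mollified diffusions converge to its solution \cite[Section 2.6]{K80}. By Vitali's theorem, the conclusion of Step 3 passes to the limit. The law of $Z(\lambda)$ thus extends to a bounded weak-$*$ holomorphic, hence holomorphic, map from $D_\rho$ to the finite measures. For real $\lambda$, by \eqref{KS}, this law is the limit in total variation of its time averages. These have densities by Krylov's estimate \cite[Section 2.3]{K80}. All Taylor coefficients therefore lie in the closed subspace $L^1$, and Lemma \ref{score} applies.
\end{proof}

\subsection{Unbounded Greeks in dimension three}

\begin{proof}[Proof of Theorem \ref{dim}(ii)]
Adding independent Brownian coordinates, we may assume that $n=3$. We identify diagonal matrices with vectors.

1. Call \emph{elementary} the following three families and their permutations:
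\[
(1,\,1+\lambda/4,\,1-\lambda/4),\qquad(1/5,\,5,\,1/5),\qquad(11/5,\,1/5,\,1/5).
\]
Their convex combinations satisfy the bounds of Assumption G with $\kappa=5$, even on $D_2$. The \emph{laminate} of two families $u(\lambda)$ and $v(\lambda)$, in direction $i$ and with weight $\theta\in(0,1)$, is
\begin{equation}\label{lam}
\frac{\theta u/u_i+(1-\theta)v/v_i}{\theta/u_i+(1-\theta)/v_i}.
\end{equation}
Let $\mathcal C$ be the set of families obtained from elementary ones by finitely many laminations. Their entries lie in $[1/5,5]$ for $\lambda\in I_1$. Up to a positive scalar factor, \eqref{lam} depends only on $u$ and $v$ up to such factors. In this sense, $\mathcal C$ is stable under $(u,v)\mapsto u/u_i+v/v_i$, and under $u\mapsto u+u_i\,c$ for each constant elementary vector $c$.

2. Say that $t$ is \emph{attained} if $\mathcal C$ contains a family equal to $(1,1+\eps,1-\eps)$, where $\eps:=t\lambda$, up to a scalar factor and to terms of order $\lambda^2$. The value $1/4$ is attained. If $t$ is attained then, by permutation, $\mathcal C$ contains $u=(1-\eps,1+\eps,1)$ and $v=(1+\eps,1,1-\eps)$ in the same sense. To first order,
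\begin{align*}
u+u_2\,(\tfrac15,5,\tfrac15)&\ \propto\ (1,\ 5+\tfrac{25}3\eps,\ 1+\tfrac56\eps),\\
v+v_3\,(\tfrac15,\tfrac15,5)&\ \propto\ (1,\ 1-\tfrac56\eps,\ 5-\tfrac{25}3\eps).
\end{align*}
Laminating these two families in direction $1$ gives $y=(2,\,6+\frac{15}2\eps,\,6-\frac{15}2\eps)$. Finally,
\[
y+y_1\,(\tfrac{11}5,\tfrac15,\tfrac15)=\tfrac{32}5\,\big(1,\ 1+\tfrac{75}{64}\eps,\ 1-\tfrac{75}{64}\eps\big).
\]
So $75t/64$ is attained, and hence arbitrarily large values are.

Let $\bar a\in\mathcal C$ attain $t$, so that $\bar a(0)=cI$ with $c\in[1/5,5]$. In the model with constant matrix $\bar a(\lambda)$, the price is $\bar V=e^{-\bar a_2/2}-e^{-\bar a_3/2}$. Thus $|\bar V'(0)|=ce^{-c/2}t$ is arbitrarily large.

3. We now realize $\bar a$ as a limit of admissible models, by classical homogenization. Let $a(x,y)$ be uniformly elliptic, smooth with bounded derivatives, and $1$-periodic in $y\in\R$. As $\delta\to0$, the diffusion with matrix $a(x,x_i/\delta)$ converges in law to the diffusion with matrix
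\begin{equation}\label{hom}
a^*(x):=\int_0^1\frac{a}{a_{ii}}(x,y)\,dy\Big/\int_0^1\frac{1}{a_{ii}}(x,y)\,dy .
\end{equation}
Indeed, for $\psi\in C_c^\infty$, the equation $a_{ii}\chi_{yy}=\mathrm{tr}((a^*-a)D^2\psi)$ has a periodic solution $\chi(x,y)$ of mean zero. The generator applied to $\psi+\delta^2\chi(x,x_i/\delta)$ equals $\frac12\mathrm{tr}(a^*D^2\psi)+O(\delta)$, which identifies the limiting martingale problem.

The family $\bar a$ is described by a finite binary tree with elementary leaves. Number its internal nodes $1,\dots,K$, parents before children, and let node $j$ have direction $i_j$ and weight $\theta_j$. For $y$ in the torus $[0,1)^K$, descend from the root, taking the first child of node $j$ when $y_j<\theta_j$ and the second child otherwise. Let $\mathsf a(\lambda,y)$ be the leaf reached. Applying \eqref{hom} to $y_K,\dots,y_1$ in this order, with directions $i_K,\dots,i_1$, turns $\mathsf a$ into $\bar a$. By dominated convergence, replacing $\mathsf a$ by a mollification $\tilde{\mathsf a}$ in $y$ changes the result arbitrarily little.

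Set $a(\lambda,x):=\tilde{\mathsf a}(\lambda,x_{i_1}/\delta_1,\dots,x_{i_K}/\delta_K)$. This is a smooth convex combination of elementary families, with weights independent of $\lambda$. Let $\delta_K,\dots,\delta_1$ tend to zero successively, and then remove the mollification. The price $V^\phi(\lambda)$ converges to $\bar V(\lambda)$ for each $\lambda\in I_1$.

4. We can therefore find such models, and points $\lambda_1\in(0,1)$, for which $|V^\phi(\lambda_1)-V^\phi(0)|/\lambda_1$ is arbitrarily large. Since the coefficients are smooth, $V^\phi$ is differentiable. By the mean value theorem, its derivative is as large at some $\lambda_*\in(0,1)$. The model $a(\lambda_*+\lambda,x)$ has all the required properties.
\end{proof}

\end{document}
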